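# Heteroscedastic Sequences: The Computational Price of Non-Gaussianity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sequential prediction of a signal whose mean and variance are linear in adversarially chosen features. We ask how far the error terms may depart from Gaussianity before efficient prediction becomes impossible. For errors with a bounded density, we give a polynomial-time algorithm whose log-loss regret is polylogarithmic in both the horizon and the range of the variance. It needs no moment beyond the second, and an adversary may choose a new error law in every round. Assuming that learning parity with noise is hard, we then prove two limits. The degree of the polynomial must grow with the density bound. On arbitrary sequences, no efficient algorithm competes with stationary ARCH models, even if their variance coefficients are known. In both cases logarithmic regret is attainable in exponential time.

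## 1. Introduction

A heteroscedastic model describes both the conditional mean and the conditional variance of a signal. Such models are usually fitted and compared through the Gaussian likelihood, although the assumption behind it has long been doubted. In the words of Geary (1947):

> *"Normality is a myth; there never was, and never will be, a normal distribution."*

Anava & Mannor (2016) proposed an online model that dispenses with this assumption. An adversary picks the features and the law of each error term, and only the first two conditional moments must follow the model. For bounded signals, they learned both moments with $O(\sqrt T)$ regret in squared error. They also argued that the right setting for sequential prediction lies between the stochastic and the fully adversarial ones.

In this paper we ask how much stochastic structure is needed, and why. We score forecasts by their likelihood. This score is defined on every sequence, and it measures errors relative to the current volatility. With unlimited computation, no stochastic assumption is needed at all. For efficient algorithms we find that heavy tails and widely varying volatility do no harm, provided that the error laws have no sharp peaks. Without that proviso, or without the moment model, prediction is cryptographically hard.

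### 1.1. Main Contribution

Let $d$ be the dimension, $T$ the horizon and $1/B$ a lower bound on the normalized variance. Let $\kappa$ bound the density of the standardized errors.

**An efficient algorithm that needs only two moments.** For every fixed $\kappa$, we obtain regret $\mathrm{poly}(d,\log B,\log T)$ in time $\mathrm{poly}(d,\log B,T)$ (Theorem 3.2). The variance itself cannot be estimated in this model, since much of it may sit in events that are never observed. Still, one can predict as well as the Gaussian forecaster who knows it.

**A computational barrier for peaked errors.** Under standard assumptions on learning parity with noise (LPN), the degree of these polynomials must tend to infinity with $\kappa$ (Theorem 4.3). This holds even if we allow regret $\mathrm{poly}(d,B)\,T^{1-c}$ for a constant $c>0$.

**A separation for ARCH models.** ARCH processes with bounded-density errors can be predicted efficiently with polylogarithmic regret, including unit-root and integrated processes (Corollary 5.1). On arbitrary bounded sequences, competing with stationary ARCH models is LPN-hard (Theorem 5.2).

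Both lower bounds hold for algorithms that may output any predictive density.

### 1.2. Related Work

In time series analysis, the study of heteroscedasticity goes back to Engle (1982). The Gaussian quasi-likelihood estimator remains valid under regularity conditions when only two conditional moments are modeled (Bollerslev & Wooldridge, 1992), and its rate deteriorates when the errors lack a fourth moment (Hall & Yao, 2003). This theory is asymptotic and presumes that a non-convex likelihood can be maximized.

In regression, Baby et al. (2023) gave near-optimal efficient estimators for a heteroscedastic model with Gaussian features and errors. Compton & Schramm (2026) studied computational thresholds for estimating the regression vector under heteroscedastic noise.

In online learning, Gaussian regression with a constant variance admits logarithmic regret on all bounded sequences in polynomial time (Azoury & Warmuth, 2001; Kakade & Ng, 2004). Anava et al. (2013) treated ARMA models with convex losses, and Lillo et al. (2026) obtained regret bounds for volatility filters in convex parametrizations. The bounds of Anava & Mannor (2016) translate into log-loss regret $O(B^2\sqrt T)$ for bounded signals. Unlike ours, they also cover infinite-dimensional kernels. Non-convexity can be removed by polynomial approximation (Kalai et al., 2008; Shalev-Shwartz et al., 2011), but the degree would then grow with $B$ and $T$.

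Our algorithm builds on calibration and defensive forecasting (Foster & Vohra, 1998; Vovk et al., 2005; Gupta et al., 2022). Polynomial calibration tests appear in Gopalan et al. (2022), and the use of such tests to certify small loss in Gopalan et al. (2023). The rescaling step is in the spirit of Dunagan & Vempala (2004). The new ingredient is a family of tests whose degree depends only on $\kappa$.

Our lower bounds use the interpolation of parity on the middle layers of the cube (Aspnes et al., 1994; Alman & Williams, 2017). Related reductions for halfspaces are due to Kalai et al. (2008) and Daniely (2016). Hiding a moment in a rare event is the idea of Bahadur & Savage (1956).

## 2. Preliminaries and Model

### 2.1. Online Prediction with the Log-Loss

At round $t$, nature reveals features $\phi_t,\psi_t\in\mathbb R^d$, the player announces a density $p_t$, and nature reveals $y_t\in\mathbb R$. For unknown vectors $u_0,v_0$, put $\mu_t=u_0^\top\phi_t$ and $\sigma_t^2=v_0^\top\psi_t$. The regret is

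$$\mathcal R_T=\sum_{t=1}^T\log\frac{\mathcal N(y_t;\mu_t,\sigma_t^2)}{p_t(y_t)},\tag{1}$$

where $\mathcal N$ is the Gaussian density. Nature may adapt to the past. We write $\mathbb E_t$ for expectation given everything that precedes $y_t$. Running time counts operations on real numbers and includes the evaluation of $p_t(y_t)$.

### 2.2. Learning Parity with Noise

For $S\subseteq[n]$ let $\chi_S(x)=\prod_{i\in S}x_i$. In the *$(n,k)$-LPN problem* one must recover an unknown set $S$ of size $k$ from independent samples $(x,b)$. Here $x$ is uniform on $\{\pm1\}^n$, and $b$ is $\chi_S(x)$ with its sign flipped with probability $1/4$.

The fastest known algorithms take time $2^{O(n/\log n)}$ in general (Blum et al., 2003), and $n^{\Theta(k)}$ for constant $k$ (Valiant, 2015). Our reductions give time $n^{O(\sqrt{k\log k})}$ for all large $k\le n$. This would refute each of two standard conjectures: that LPN needs time $2^{n^{1/2+\varepsilon}}$ for some $\varepsilon>0$, and that it needs time $n^{\Omega(k)}$ for constant $k$.

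### 2.3. Our Assumptions

Let $B,T\ge3$ and $\kappa\ge1$ be known. We consider the following assumptions.

**(1)** The vectors $u_0,v_0,\phi_t,\psi_t$ have norm at most 1, and $\sigma_t^2\ge1/B$.

**(2)** $y_t=\mu_t+\sigma_t\xi_t$, where $\mathbb E_t\xi_t=0$ and $\mathbb E_t\xi_t^2=1$.

**(3)** The conditional law of $\xi_t$ has a density bounded by $\kappa$.

Assumption (1) is a normalization. If the norms are at most $B_0$ and $\sigma_t^2\ge 1/B_0$, rescaling gives (1) with $B=B_0^5$ and leaves the regret unchanged. Under (2), the benchmark has conditional expected loss $\frac12\log(2\pi e\sigma_t^2)$, which is the least possible for any Gaussian forecast.

With exponential time, Assumption (1) alone is enough. The gradient of $\log\mathcal N(y;\mu,\sigma^2)$ in $(\mu,\sigma^2)$ is $O(B^2(1+y^2))$ on the relevant range. Hence the Bayesian mixture over a $(BT)^{-O(1)}$-net of parameters, with variances clipped at $1/B$, satisfies

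$$\mathcal R_T\le O(d\log(BT))+\frac1T\sum_{t}y_t^2$$

on every sequence. Our lower bounds are therefore purely computational.

## 3. Our Approach

The loss is not convex in $v_0$. We avoid optimizing over $v_0$, and instead require the forecasts to pass calibration tests that are polynomials in the unknown ratio of the true variance to the forecast variance. Such tests are linear in the tensor powers of $v_0$, so all of them can be enforced at once. We first present the general tool.

### 3.1. Self-Normalized Calibration

Let $V\succ0$, let $S,g$ be vectors, and put $m=g^\top V^{-1}S$ and $\omega=g^\top V^{-1}g$. Then $\det(V+gg^\top)=(1+\omega)\det V$. For every scalar $\nu$, the Sherman–Morrison formula gives

$$\|S+\nu g\|^2_{(V+gg^\top)^{-1}}=\|S\|^2_{V^{-1}}+\frac{2m\nu+\omega\nu^2-m^2}{1+\omega}.\tag{2}$$

Let $\mathcal Q\subset\mathbb R^2$ be a rectangle of diameter at most $\Gamma$, where $\Gamma\ge1$. At round $t$ a player receives matrices $M_t(a)\in\mathbb R^{N\times2}$, $a\in\mathcal Q$, of norm at most $\Gamma$. The player picks a finitely supported distribution $\alpha_t$ on $\mathcal Q$ and then sees an arbitrary outcome $o_t\in\mathcal Q$. Define

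$$g_t=\sum_a\alpha_t(a)M_t(a)(o_t-a).$$

**Proposition 3.1.** *Let $\Lambda=4+N\log(1+T\Gamma^4)$. There is a deterministic procedure, running in time $\mathrm{poly}(N,\Gamma,T)$, such that for all $t\le T$ and $W\in\mathbb R^N$,*

$$\sum_{i\le t}\langle W,g_i\rangle\le\sqrt{\Lambda\Big(\|W\|^2+\sum_{i\le t}\langle W,g_i\rangle^2\Big)}.$$

*Proof.* Let $S_t=\sum_{i\le t}g_i$ and $V_t=I+\sum_{i\le t}g_ig_i^\top$. Fix a grid that comes within $T^{-2}\Gamma^{-3}$ of every point of $\mathcal Q$. Since $\|V_{t-1}^{-1}S_{t-1}\|\le T\Gamma^2$, every outcome $o$ has a grid point $a$ with

$$S_{t-1}^\top V_{t-1}^{-1}M_t(a)(o-a)\le1/T.$$

The left side is affine in $o$. By the minimax theorem, some distribution on the grid satisfies this inequality on average for all $o$ simultaneously. It suffices to check the four corners of $\mathcal Q$, so a linear program finds $\alpha_t$ with $g_t^\top V_{t-1}^{-1}S_{t-1}\le2/T$ for every outcome.

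Summing (2) with $\nu=1$ and using $\omega/(1+\omega)\le\log(1+\omega)$ gives $\|S_t\|^2_{V_t^{-1}}\le4+\log\det V_t\le\Lambda$. The claim follows from $\langle W,S_t\rangle\le\|W\|_{V_t}\|S_t\|_{V_t^{-1}}$. □

### 3.2. Algorithm and Analysis

**Parameters.** Put $R=\lceil32\kappa^2\rceil$ and $H=16\sqrt\kappa$. Let $\lambda$ be the least even integer with $2^{\lambda/2}\ge128HR^2$, and let $D=\lambda R+1$. Thus $D$ is odd and $D=O(\kappa^2\log2\kappa)$. For a large absolute constant $C_0$, put

$$K=\lceil C_0d\log(dB)\rceil,\qquad L=8RK,\qquad \ell=C_0\log(\kappa dBT),\qquad\tau=1/(L\ell^4).$$

We take $C_0$ large enough that

$$2^K>(1+2K^2B^2)^d\qquad\text{and}\qquad \ell\ge2\log(BL)+4\log(\pi T(1+T)).\tag{3}$$

**Outcomes and forecasts.** The algorithm keeps a mean estimate $\hat\mu_t$ and a tentative upper bound $U_t$ on the variance. It forecasts the pair $o_t=(z_t,h_t)$, where

$$z_t=\min\{(y_t-\hat\mu_t)^2/U_t,\ \ell\},\qquad h_t=(z_t+\tau)^{-1/4}.$$

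The second coordinate serves to detect rounds of very small variance. The pair lies in $\mathcal Q=[0,\ell]\times[0,\tau^{-1/4}]$.

To each forecast $a=(\hat z,\hat h)\in\mathcal Q$ we attach a test $G(a,o,s)$, where $o=(z,h)$ and the variable $s$ stands for $\sigma_t^2/U_t$. Write

$$r=\frac s{\hat z},\qquad \zeta=\frac z{\hat z}-1,\qquad b=1+\frac{1-r}R,\qquad J=\frac{(1-b)^2\,b^{D-1}}{4H}\ge0.$$

| Type of $a$ | Condition | Test $G(a,o,s)$ |
|---|---|---|
| low | $\hat z<1/L$ | $0$ |
| high | $\hat z>2$ | $-2(\ell+1)\zeta$ |
| peaked | $1/L\le\hat z\le2$, $\ \hat h\hat z^{1/4}\ge H$ | $4(\ell+1)\big(r(1-h/\hat h)-\zeta/2\big)$ |
| regular | $1/L\le\hat z\le2$, $\ \hat h\hat z^{1/4}<H$ | $(1-b^D)\zeta+J\hat z^{1/4}(h-\hat h)$ |

Let $p^{\rm C}(y)=1/(\pi(1+y^2))$ be the Cauchy density. A regular forecast stands for the density

$$p_{t,a}=(1-1/T)\,\mathcal N(\cdot\,;\hat\mu_t,U_t\hat z)+p^{\rm C}/T.$$

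Every other forecast stands for $p_{t,a}=p^{\rm C}$.

Each test has the form $G(a,o,s)=\sum_{j=0}^{D+1}s^j\,c_j(a)^\top(o-a)$. Given a unit vector $x_t\in\mathbb R^d$, define $M_t(a)$ by

$$M_t(a)(o-a)=\Big(\mathbf 1\{a\text{ is low}\}(z-\hat z),\ \big(c_j(a)^\top(o-a)\,x_t^{\otimes j}\big)_{j=0}^{D+1}\Big).$$

This vector has dimension $N\le L^{O(D)}$.

Let $\Delta(a,s)$ equal $\min\{(r-1)^2,1\}$ for regular $a$, zero for low $a$, and 1 otherwise. A regular test vanishes at $r=1$, and $r\le L$ whenever $s\le1$ and $a$ is not low. We can therefore fix $\Gamma=L^{O(D)}\ell^{O(1)}$ that exceeds the diameter of $\mathcal Q$, every $\|M_t(a)\|$ and $(2^D+\ell^5)L$, and that satisfies

$$G(a,o,s)^2\le\Gamma^2\Delta(a,s)\qquad\text{for all }a,o\in\mathcal Q,\ s\in[0,1].\tag{4}$$

Finally, let $\Lambda$ be as in Proposition 3.1, and put $n_0=4L^2\ell^2\Lambda$.

> **Algorithm 1**
>
> Set $A=I$ and start an epoch. Each epoch runs a fresh copy of the procedure of Proposition 3.1. For $t=1,\dots,T$:
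>
> 1. Set $U_t=\sqrt K\|\psi_t\|_{A^{-1}}$ and $x_t=A^{-1/2}\psi_t/\|\psi_t\|_{A^{-1}}$.
> 2. Set $\hat\mu_t=\phi_t^\top\big(I+\sum_{i<t}\phi_i\phi_i^\top/U_i\big)^{-1}\sum_{i<t}\phi_iy_i/U_i$.
> 3. Obtain $\alpha_t$ from the procedure and announce $p_t=\sum_a\alpha_t(a)p_{t,a}$.
> 4. Observe $y_t$ and pass $o_t$ to the procedure. Let $f_t$ be the mass of $\alpha_t$ on low forecasts.
> 5. If $\sum_i f_i\ge n_0$, add $\frac K{n_0}\sum_if_i\psi_i\psi_i^\top/U_i^2$ to $A$ and start a new epoch. Both sums run over the current epoch.

**Theorem 3.2.** *Under Assumptions (1)–(3), Algorithm 1 runs in time $(2\kappa d\log B)^{O(D)}T^{O(1)}$ and satisfies*

$$\mathbb E[\mathcal R_T]\le(2\kappa d\log B)^{O(D)}(\log T)^{O(1)},\qquad D=O(\kappa^2\log2\kappa).$$

*The same bound holds if the game ends at a stopping time.*

Call an epoch, and each of its rounds, *valid* if its index is at most $K$ and $v_0^\top Av_0\le K$. The valid rounds form an initial segment, and the validity of round $t$ is determined before $y_t$ is drawn. Put $w=A^{1/2}v_0/\sqrt K$. In a valid round,

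$$\|w\|\le1,\qquad s_t:=\sigma_t^2/U_t=w^\top x_t\in\Big[\tfrac1{B\sqrt K},1\Big],\qquad U_t\ge 1/B.$$

We measure the error in the mean by $\beta_t=\ell\min\{1,(\hat\mu_t-\mu_t)^2/U_t\}$. The proof of the theorem rests on three lemmas.

**Lemma 3.3.** *In every valid round,*

$$\frac{s_t}R\le\mathbb E_tz_t\le s_t+\beta_t,\qquad(s_t+\beta_t+\tau)^{-1/4}\le\mathbb E_th_t\le\frac H4s_t^{-1/4}.$$

*Moreover, $\mathbb E\sum_{t\text{ valid}}\beta_t\le3d\ell^2$.*

*Proof.* Let $c=(\hat\mu_t-\mu_t)/\sigma_t$. Then $z_t\ge s_t\min\{(\xi_t-c)^2,1\}$. By Assumption (3), $|\xi_t-c|\ge1/(4\kappa)$ with probability at least $1/2$, which gives the first inequality. Also

$$\mathbb E_t|\xi_t-c|^{-1/2}\le\int_0^\infty\min\{1,2\kappa/x^2\}\,dx=2\sqrt{2\kappa},$$

and $1+2\sqrt{2\kappa}\le H/4$. This gives the fourth. The second follows from Assumption (2) and $z_t\le\ell$. The third follows from the second by Jensen's inequality.

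For the last claim, apply (2) with $g=\phi_t/\sqrt{U_t}$ and $\nu=\sigma_t\xi_t/\sqrt{U_t}$, starting from $S=-u_0$ and $V=I$. Then $m_t=(\hat\mu_t-\mu_t)/\sqrt{U_t}$, $\mathbb E_t\nu=0$ and $\mathbb E_t\nu^2\le1$. Summing over the valid rounds gives

$$\mathbb E\sum\frac{m_t^2}{1+\omega_t}\le1+\mathbb E\sum\frac{\omega_t}{1+\omega_t},\qquad\sum\frac{\omega_t}{1+\omega_t}\le d\log(1+BT).$$

It remains to note that $\min\{1,m^2\}\le(m^2+\omega)/(1+\omega)$. □

The next lemma is the key step. It shows that the test pays for the regret of its forecast, with a surplus that will pay for calibration. Define

$$\rho_t(a)=2\,\mathbb E_t\log\frac{\mathcal N(y_t;\mu_t,\sigma_t^2)}{p_{t,a}(y_t)}.$$

Since $\mathbb E_ty_t^2\le2$, every non-regular forecast has $\rho_t(a)\le2\log(3\pi)+\log B\le\ell$.

**Lemma 3.4.** *In every valid round, and for every forecast $a$ that is not low,*

$$\rho_t(a)+\tfrac18\Delta(a,s_t)\le\mathbb E_tG(a,o_t,s_t)+\Gamma\beta_t+8/T.$$

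*Proof.* We drop the index $t$ and denote conditional means by bars. Lemma 3.3 gives

$$r/R-1\le\bar\zeta\le r-1+L\beta.$$

If $a$ is high, then $\bar\zeta\le(\beta-1)/2$, so $\bar G\ge(\ell+1)(1-\beta)$. If $a$ is peaked, then $\bar h/\hat h\le r^{-1/4}/4$. Using $r^{3/4}\le1+r$, we get

$$\bar G\ge4(\ell+1)\Big(\frac{1+r}2-\frac{r^{3/4}}4-\frac{L\beta}2\Big)\ge(\ell+1)(1-2L\beta).$$

In both cases the claim follows from $\rho\le\ell$.

Now let $a$ be regular. For every $y$,

$$-2\log p_{t,a}(y)\le\log(2\pi U\hat z)+z/\hat z+(4+2y^2)/T.$$

When $z<\ell$, this follows from the Gaussian component. When $z=\ell$, the Cauchy component bounds the left side by $2\log(\pi T(1+T))+2y^2/T$. The first two terms on the right then sum to at least $\ell/2-\log(BL)$, so (3) applies. Taking expectations gives $\rho\le\bar\zeta-\log r+8/T$.

It therefore suffices to prove that $F:=\bar G-\bar\zeta+\log r$ is at least $\Delta/8-\Gamma\beta$. By Lemma 3.3 and regularity,

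$$F\ge\log r-b^D\bar\zeta-HJ+J\,(r+L\beta+\ell^{-4})^{-1/4}.$$

*Case 1: $r\ge R+1$.* Here $b\le0$ and $\bar\zeta\ge|b|$, so $-b^D\bar\zeta\ge|b|^{D+1}$. Also $HJ\le\max\{1,|b|^{D+1}\}$. Hence $F\ge\log r-1\ge1$.

In the remaining cases $0<b\le2$, and so $F\ge F_0-2^DL\beta$, where

$$F_0=\log r+(1-r)b^D-\tfrac14(1-r)^2b^{D-1}+J\,(r+L\beta+\ell^{-4})^{-1/4}.$$

*Case 2: $r=1+\theta$ with $0\le\theta<R$.* Here $b^D\le b^{D-1}\le e^{-\lambda\theta}\le(1+\theta)^{-2}$. Thus

$$F_0\ge\frac\theta{1+\theta}-\frac{\theta+\theta^2/4}{(1+\theta)^2}=\frac{3\theta^2}{4(1+\theta)^2}\ge\frac\Delta8.$$

*Case 3: $r=1-\theta$ with $0<\theta<1$.* Here $b^D\ge b^{D-1}\ge1+3\theta$. The two middle terms of $F_0$ therefore sum to at least

$$\theta(1-\theta/4)(1+3\theta)\ge\theta+2\theta^2.$$

If $\theta\le1/2$, then $\log r\ge-\theta-\theta^2$, and $F_0\ge\theta^2$.

Suppose that $\theta>1/2$. Then $b^{D-1}\ge2^{\lambda/2}$, so $J\ge8$ by the choice of $\lambda$. Since $r\ge1/(2B\sqrt K)$, we have $\log(1/r)\le\min\{4r^{-1/4},\ell\}$. If $L\beta\le\ell^{-4}$, the last term of $F_0$ is at least

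$$8\cdot3^{-1/4}\min\{r^{-1/4},\ell\}\ge\log(1/r).$$

Otherwise $\log(1/r)\le\ell\le\ell^5L\beta$. Either way, $F_0\ge1-\ell^5L\beta$. □

It remains to handle the low forecasts. These show that $U_t$ is too large, and Step 5 uses them to shrink it.

**Lemma 3.5.** *With probability at least $1-1/T$, all rounds are valid.*

*Proof.* Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\big(\sum f_t(\frac12\mathbb E_tz_t-z_t)/\ell\big)$ is a supermartingale from any starting round. By Ville's inequality and a union bound over starting rounds, with probability at least $1-1/T$ every interval of rounds satisfies

$$\sum f_t\,\mathbb E_tz_t\le2\sum f_tz_t+4\ell\log T.$$

Assume this event, and consider a completed valid epoch. In it, $n_0\le\sum f_t\le n_0+1$. Proposition 3.1, with $W$ the first unit vector, gives

$$\sum f_tz_t\le2n_0/L+2\ell\sqrt{\Lambda n_0}=3n_0/L.$$

By Lemma 3.3 it follows that $\sum f_ts_t\le8Rn_0/L=n_0/K$.

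Let $A'$ be the matrix added in Step 5. Then

$$v_0^\top A'v_0=\frac K{n_0}\sum f_ts_t^2\le1,\qquad\operatorname{tr}(A^{-1}A')=\frac1{n_0}\sum f_t\ge1,\qquad\|A'\|\le2KB^2.$$

By the first bound and induction, $v_0^\top Av_0\le k$ in epoch $k\le K$, so these epochs are valid. By the second, each update at least doubles $\det A$. Completing epoch $K$ would thus give $2^K\le(1+2K^2B^2)^d$, contrary to (3). □

*Proof of Theorem 3.2.* By convexity, $2\mathbb E[\mathcal R_T]\le\mathbb E\sum_t\sum_a\alpha_t(a)\rho_t(a)$. Since $p_{t,a}\ge p^{\rm C}/T$, we always have $\rho_t(a)\le2\ell$. By Lemma 3.5, invalid rounds contribute at most $2\ell$ in expectation. Low forecasts in valid rounds contribute at most $\ell K(n_0+1)$.

Put $G_t=\sum_a\alpha_t(a)G(a,o_t,s_t)$. By Lemmas 3.3 and 3.4, inequality (4) and Jensen's inequality, the remaining terms contribute at most

$$\mathbb E\sum_{t\text{ valid}}\Big(G_t-\frac{G_t^2}{8\Gamma^2}\Big)+3d\ell^2\Gamma+8.$$

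Within a valid epoch, $G_t=\langle W,g_t\rangle$ for $W=(0,(w^{\otimes j})_{j=0}^{D+1})$, and $\|W\|^2\le D+2$. Apply Proposition 3.1 and the inequality $\sqrt{\Lambda X}\le2\Gamma^2\Lambda+X/(8\Gamma^2)$. They bound the sum over any initial part of the epoch by $2\Gamma^2\Lambda+D+2$.

There are at most $K$ valid epochs, so the total is $L^{O(D)}\ell^{O(1)}$, as claimed. Every sum above may be cut at a stopping time. The running time follows from Proposition 3.1. □

**Remark.** Discrete errors can be handled in slightly more than polynomial time. Replace Assumption (3) by $\inf_c\mathbb E_t\min\{(\xi_t-c)^2,1\}\ge1/R$ for an integer $R\ge32$. Treat peaked forecasts as regular, set $J=0$, and take $\lambda$ even with $2^{\lambda/2}\ge2(\ell+1)$. When $\theta>1/2$ in Case 3, we now have $\theta b^D\ge\ell+1$ directly. The rest of the proof is unchanged and gives Theorem 3.2 with $D=O(R\log\ell)$.

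## 4. The Price of Peaked Errors

We now show that the dependence on $\kappa$ cannot be removed. The auxiliary symbols of Section 3 are no longer in use. Throughout, $k_0\le k\le n$, where $k_0$ is a large absolute constant, and $n$ is large. Put

$$D_k=\lceil3\sqrt{k\log k}\rceil,\qquad Z=(4k)^{2D_k}.$$

Let $\Phi(x)\in\{\pm1\}^N$ list all parities of at most $D_k$ variables, including the empty one. Both $N$ and $Z$ are $n^{O(D_k)}$.

### 4.1. From Forecasts to Parities

**Lemma 4.1.** *For every $k$-set $S$ there is a function $f_S(x)=c_S^\top\Phi(x)$ with $\|c_S\|_1\le Z$ and $P(f_S(x)\ne\chi_S(x))\le2k^{-4}$. Whenever $f_S(x)\ne\chi_S(x)$, it holds that $|f_S(x)|\ge3$.*

*Proof.* Let $i(x)$ count the coordinates in $S$ that equal $-1$, and let $i_0=\lceil k/2-\sqrt{2k\log k}\rceil$. Define

$$F(i)=(-1)^{i_0}\sum_{j=0}^{D_k}(-2)^j\binom{i-i_0}j,\qquad f_S(x)=F(i(x)).$$

By the binomial theorem, $F(i)=(-1)^i$ for $i_0\le i\le i_0+D_k$. Hoeffding's inequality then gives the probability bound. For every integer $i$ we have $F(i)\equiv(-1)^i\pmod4$, which gives the last claim.

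On $\{0,\dots,k\}$ we have $|F|\le(4k)^{D_k}$. Newton's formula thus gives $F(i)=\sum_{j\le D_k}a_j\binom ij$ with $|a_j|\le2^j(4k)^{D_k}$. The function $\binom{i(x)}j$ is a sum of at most $k^j$ products of $j$ factors $(1-x_l)/2$, and the coefficients of each product have $\ell_1$-norm 1. Hence $\|c_S\|_1\le Z$. □

An *$m$-fold sample* is a uniform $x$ together with $m$ labels. In the *null case* the labels are independent uniform signs. In the *planted case*, $m$ uniform $k$-sets are drawn independently once, and the labels are their parities at $x$ with independent noise.

**Lemma 4.2.** *Suppose that a procedure with running time $\tau$ turns $m$-fold samples into a sequence $y_1,\dots,y_T$. It computes densities $p_t,q_t$ from $y_1,\dots,y_{t-1}$, the points $x$, and independent coins. Suppose that, given these and the hidden sets, the density of $y_t$ is $q_t$ in the null case and at most $2q_t$ in the planted case. Let*

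$$X=\sum_t\log\frac{p_t(y_t)}{q_t(y_t)}.$$

*If $\mathbb EX_+\ge\log(8T)+2$ in the planted case, then $(n,k)$-LPN can be solved in time $\mathrm{poly}(\tau,T,m,n)$.*

*Proof.* Accept when $X>a:=\log(8T)$. In the null case $\mathbb Ee^X\le1$, so we accept with probability at most $1/(8T)$. In the planted case,

$$\mathbb E(X-T)_+\le\mathbb Ee^{X-T}\le(2/e)^T\le1.\tag{5}$$

Since $X_+\le a+T\mathbf 1\{X>a\}+(X-T)_+$, we accept with probability at least $1/T$.

The rest is standard (cf. Blum et al., 1993). Take a source of single samples whose labels are either noisy parities or uniform signs. Permute its coordinates at random, and put its label in a random position among the $m$. Fill the earlier positions with planted labels of our own and the later ones with uniform signs. By telescoping, the acceptance probabilities for the two kinds of source differ by at least $1/(2mT)$. Repetition, compared against a simulated uniform source, therefore tells them apart with high probability.

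Finally, resampling coordinate $l$ of each LPN sample makes the labels uniform if $l\in S$, and changes nothing otherwise. Testing each $l$ recovers $S$. □

### 4.2. The Lower Bound

**Theorem 4.3.** *Let $C\ge1$ and $\kappa=2Z$. Suppose that a possibly randomized algorithm runs in time $(\kappa dBT)^C$, and that under Assumptions (1)–(3) with this $\kappa$ it guarantees*

$$\mathbb E[\mathcal R_T]\le(\kappa dB)^CT^{1-1/C}.$$

*Then $(n,k)$-LPN can be solved in time $n^{O(C^3\sqrt{k\log k})}$.*

Under either conjecture of Section 2.2, no single $C$ works for all $\kappa$. Under the second, $C\ge(\log\kappa)^{1/3-o(1)}$.

*Proof.* Let $\varphi$ be the density of $\xi\sim\mathcal N(0,1)$. Let $\omega(y)=1$ if $|y|$ exceeds the median of $|\xi|$, and $\omega(y)=-1$ otherwise. Put $\gamma=\frac12\mathbb E[\xi^2\omega(\xi)]\in(0,\frac12)$.

Given a sample $(x_t,b_t)$, present $\phi_t=0$ and $\psi_t=\Phi(x_t)^{\otimes2}$, and draw $y_t$ from the density $\varphi\cdot(1+b_t\omega)$. In the null case, $y_t$ has density $q_t=\varphi$. In the planted case, its density given $x_t$ is

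$$P_t^0=\varphi\cdot\big(1+\tfrac12\chi_S(x_t)\,\omega\big).$$

This law is symmetric and has variance $1+\gamma\chi_S(x_t)$.

We next build a legal instance that is close to the planted one. The function

$$\sigma_t^2=f_S(x_t)^2+\gamma f_S(x_t)$$

is linear in $\psi_t$. By Lemma 4.1, $1+\gamma\chi_S(x_t)\le\sigma_t^2\le2Z^2$, with equality on the left except with probability $2k^{-4}$. So, for an absolute constant $c\in(0,1)$,

$$\mathbb E\log\sigma_t^2\le\tfrac12\log(1-\gamma^2)+2k^{-4}\log(4Z^2)\le-2c.$$

Choose $V_t\ge1/2$ so that $P_t=(1-T^{-2})P_t^0+T^{-2}\mathcal N(0,V_t)$ has variance $\sigma_t^2$. Both components have density at most 1, so the standardized density is at most $\sigma_t\le\kappa$. After rescaling, the instance $y_t\sim P_t$ satisfies (1)–(3) with $d,B=n^{O(D_k)}$.

For a suitable $T=n^{O(C^2D_k)}$, the expected regret on this instance is at most $cT/2$. Writing $h_0=\frac12\log(2\pi e)$, the algorithm's expected total loss is then at most $T(h_0-c/2)$.

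Fix the features and the coins, so that $\prod_tp_t$ is a density on $\mathbb R^T$. We can write $\prod_tP_t=\theta\prod_tP_t^0+(1-\theta)P'$, where $\theta\ge1-1/T$ and $P'$ is a density bounded by 1. The expected loss under $P'$ is at least the entropy of $P'$, which is nonnegative. Hence the expected loss in the planted case is at most

$$T(h_0-c/2)/\theta\le T(h_0-c/2)+2h_0.$$

In that case $\mathbb Ey_t^2=1$, so the forecast $\varphi$ has expected total loss $Th_0$. Thus $\mathbb EX\ge cT/2-2h_0$, and Lemma 4.2 applies with $m=1$. □

## 5. Application to ARCH Models

### 5.1. Background

The ARCH($p$) model with an autoregressive mean has coefficients $u\in\mathbb R^{p+1}$ and $v\in\mathbb R_+^{p+1}$. Its forecasts are

$$\mu_t=u(0)+\sum_{i=1}^pu(i)y_{t-i},\qquad\sigma_t^2=v(0)+\sum_{i=1}^pv(i)\epsilon_{t-i}^2,\qquad\epsilon_t=y_t-\mu_t,\tag{6}$$

with $y_t=\epsilon_t=0$ for $t\le0$. These formulas, and hence the regret (1), make sense on every sequence.

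### 5.2. Adaptation to Our Setting

**Corollary 5.1.** *Suppose that Assumptions (2) and (3) hold with $\mu_t,\sigma_t$ as in (6). Let $|u(0)|\le1$, $1/B\le v(0)\le1$, $\sum_{i\ge1}|u(i)|\le1$ and $\sum_{i\ge1}v(i)\le1$. Then for every fixed $\kappa$, a polynomial-time algorithm has expected regret $\mathrm{poly}(p,\log B,\log T)$.*

*Proof.* The mean is linear in $\phi_t=(1,y_{t-1},\dots,y_{t-p})$. The variance is linear in the vector $\psi_t$ that consists of 1 and the blocks $(y_{t-i},\phi_{t-i})^{\otimes2}$ for $1\le i\le p$, where a block is zero if $i\ge t$.

By induction, $\mathbb E\epsilon_t^2\le t$ and $\mathbb Ey_t^2\le4t^3$. So with probability at least $1-4/T^2$, no $|y_t|$ exceeds $T^3$. Run Algorithm 1 until the first violation. Up to that time all norms are $\mathrm{poly}(p,T)$, and Theorem 3.2 applies after rescaling.

After a violation, predict $p^{\rm C}$. Since $\log(1+y^2)\le\log(1+T^4)+y^2/T^4$, these rounds add $O(\log(BT))$ in expectation. □

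### 5.3. Main Result

We now drop the stochastic assumptions. On sequences bounded by $\bar Y$, a mixture over a net of coefficients has regret $O(p\log(p\bar YT))$. If the variance is constant, Bayesian linear regression attains this bound in polynomial time. Known ARCH terms are enough to destroy this property.

**Theorem 5.2.** *Let $C\ge1$. Consider a possibly randomized algorithm that is given $p$, $T$, $\bar Y$ and coefficients $v$ with $v(0)=1$ and $\sum_{i\ge1}v(i)\le3/4$. Suppose that it runs in time $(p\bar YT)^C$ and that*

$$\mathbb E[\mathcal R_T]\le(p\bar Y)^CT^{1-1/C}$$

*for every sequence in $[-\bar Y,\bar Y]^T$ and every $u$ with $\|u\|_1\le1/2$. Then $(n,k)$-LPN can be solved in time $n^{O(C^3\sqrt{k\log k})}$ for all $k_0\le k\le n$.*

Two obstacles arise because the features are now part of the signal. First, the comparator suffers a loss on the rounds in which features are written. We amortize this loss over many labels. Second, the same coefficients act at every time shift, and most shifts produce meaningless predictions. We use the variance terms to make the volatility high at those shifts.

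*Proof.* **Construction.** Let $Q=\max\{N,Z\}$ and $m=Q^2$. Let $Y$ be the power of two in $[Q^{20},2Q^{20})$, and put $\delta=Y^{-3/2}$. We divide time as follows.

- A *slot* has $w=2\log_2Y+1$ rounds, over which a profile $g_t$ runs through $1,2,4,\dots,Y,\dots,4,2,1$.
- A *frame* has $m$ slots, numbered from 0.
- A *block* has $3N+1$ frames, numbered from 1, and uses one $m$-fold sample $(x,b_0,\dots,b_{m-1})$.

For $j\le N$, slot 0 of frame $j$ is a *writing slot*, and there we put $a_t=\Phi_j(x)g_t$. Elsewhere $a_t=0$. Frame $2N+1$ is the *label frame*. All other frames after frame $N$ are *masked*.

Write $[j,i]=(jm+i)w$ for a lag of $j$ frames and $i$ slots. For $0\le i<m$, set

$$v(0)=1,\qquad v(1)=\tfrac12,\qquad v([N,i])=v([2N+1,i])=\delta.$$

All other entries are zero, and $p=O(Q^4)$.

Let $\bar\sigma_t^2=1+\sum_{i\ge1}v(i)y_{t-i}^2$ and $\tilde\sigma_t=\min\{\bar\sigma_t,Y\}$. Draw independent standard Gaussians $\xi_t$. Put $y_t=a_t+\xi_t$ in writing slots and $y_t=\tilde\sigma_t\xi_t$ elsewhere, with one exception. At the peak of slot $i$ of the label frame, where $g_t=Y$, put $y_t=b_i\tilde\sigma_t|\xi_t|$.

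In the null case, $y_t$ has conditional density $q_t=\mathcal N(a_t,1)$ in writing slots and $q_t=\mathcal N(0,\tilde\sigma_t^2)$ elsewhere. In the planted case with sets $S_i$, the density at the $i$-th peak is multiplied by $1+\frac12\chi_{S_i}(x)\operatorname{sign}(y)$.

In the planted case we use the comparator whose only nonzero mean coefficients are

$$u([2N+1-j,\,i])=\gamma\,c_{S_i}(j)/Y\qquad(1\le j\le N,\ 0\le i<m).$$

Here $\gamma\le1$ is an absolute constant chosen below. Note that $\|u\|_1\le Q^3/Y\le1/2$.

Let $\nu_t=y_t-a_t$, and split $\mu_t=\mu_t^0+\mu_t^1$ into the contributions of $a$ and $\nu$. The coefficient indexed by $(j,i)$ carries the writing slot of frame $j'$ to slot $i$ of frame $2N+1+j'-j$. Consequently:

- $|\mu_t^0|\le Zg_t/Y$ in every round;
- $\mu_t^0=0$ outside frames $N+2,\dots,3N$;
- $\mu_t^0=\gamma f_{S_i}(x)g_t/Y$ in slot $i$ of the label frame.

Similarly, a round $t$ in a masked frame has exactly one writing round $t'$ with $v(t-t')=\delta$, and $|a_{t'}|=g_t$. Other rounds have none.

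We will show that

$$X^*=\sum_t\log\frac{\mathcal N(y_t;\mu_t,\sigma_t^2)}{q_t(y_t)}$$

gains at least 1 per block in expectation. In Steps 1–3 we condition on the sets and on all points $x$. Implied constants are absolute, and $o(1)$ refers to $k\to\infty$.

**Step 1: moments.** Outside writing slots $|a_{t-1}|\le1$, so

$$\mathbb E\nu_t^2\le\mathbb E\bar\sigma_t^2\le\tfrac32+\sqrt Y+\tfrac34\max_{i<t}\mathbb E\nu_i^2.$$

By induction, $\mathbb E\nu_t^2\le10\sqrt Y$ for all $t$. Hence $\mathbb E(\mu_t^1)^2=O(Q^{-24})$ and $\mathbb E\mu_t^2=O(Z^2)$.

Let $\eta_t^2=\sum_{i\ge1}v(i)\mu_{t-i}^2$. The triangle inequality gives $|\sigma_t-\bar\sigma_t|\le\eta_t$. Also

$$\mu_t^2+\eta_t^2\le2(\mu_t^0)^2+(\mu_{t-1}^0)^2+E_t,$$

where $E_t\ge0$ and $\mathbb EE_t=O(Q^{-24})$.

In the label frame, $\mathbb E\nu_t^2\le\mathbb E\bar\sigma_t^2\le2+\frac12\mathbb E\nu_{t-1}^2$. At its $j$-th round these quantities are therefore at most $4+10\sqrt Y2^{-j}$. It follows that

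$$\mathbb E\bar\sigma_t^2+\mathbb E\nu_{t-1}^2=O(1)\quad\text{in the label frame, whenever }g_t\ge Y/Z.\tag{7}$$

**Step 2: two bounds on the cost of a round.** Let $\mathrm{KL}_t$ be the divergence of $q_t$ from $\mathcal N(\mu_t,\sigma_t^2)$. The conditional mean of the $t$-th term of $X^*$ is $-\mathrm{KL}_t$. At the $i$-th peak of the label frame there is also the gain

$$\frac{\chi_{S_i}(x)\,\mu_t\tilde\sigma_t}{\sqrt{2\pi}\,\sigma_t^2}.\tag{8}$$

Outside writing slots, $\mathrm{KL}_t=\mu_t^2/(2\sigma_t^2)+\Psi(\tilde\sigma_t/\sigma_t)$, where $\Psi(\rho)=\frac12(\rho^2-1)-\log\rho$. For $\theta\ge0$, we have $\Psi\le\theta^2$ on the interval $[(1+\theta)^{-1},1+\theta]$.

Put $\underline\sigma_t=\min\{\sigma_t,\bar\sigma_t\}\ge1$ and take $\theta=\eta_t/\underline\sigma_t$. Then $\tilde\sigma_t/\sigma_t$ lies in this interval unless $\tilde\sigma_t=Y<\sigma_t$. In that event $\Psi\le\sigma_t^2/Y^2$, whose mean is $O(Q^{-24})$. Thus, outside writing slots,

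$$\mathbb E\,\mathrm{KL}_t\le\big(2(\mu_t^0)^2+(\mu_{t-1}^0)^2\big)\,\mathbb E\,\underline\sigma_t^{-2}+O(Q^{-24}).\tag{9}$$

The factor in parentheses is at most $6Z^2g_t^2/Y^2$.

For the second bound, note that $\mathrm{Var}(q_t)\ge1$. So in every round

$$\mathrm{KL}_t\le\log\sigma_t+\frac{(a_t-\mu_t)^2+\mathrm{Var}(q_t)}{2\sigma_t^2}.\tag{10}$$

Within a writing slot or a slot of the label frame, $|a_t-\mu_t^0|$ is initially at most 1 and at most doubles in each round. Moreover, $a_{t-1}-\mu_{t-1}^0=\epsilon_{t-1}-\nu_{t-1}+\mu_{t-1}^1$ and $\sigma_t^2\ge1+\epsilon_{t-1}^2/2$. In such slots we conclude that

$$\mathbb E\big[(a_t-\mu_t)^2/\sigma_t^2\big]=O(1)\tag{11}$$

whenever $t$ is the first round of the slot or $\mathbb E\nu_{t-1}^2=O(1)$.

**Step 3: accounting for one block.**

*Writing slots.* By (10) and (11), each round costs $O(\log Y)$. The total is $O(Nw^2)$.

*Other rounds outside the label frame.* In the first $N$ frames, (9) gives a cost of $O(Q^{-24})$. In a masked frame, the writing round $t'$ satisfies

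$$\underline\sigma_t^2\ge1+\delta\min\{y_{t'}^2,\epsilon_{t'}^2\},\qquad g_t\le\min\{|y_{t'}|,|\epsilon_{t'}|\}+|\xi_{t'}|+|\mu_{t'}^1|.$$

Hence $g_t^2\,\mathbb E\,\underline\sigma_t^{-2}=O(1/\delta)$, and (9) gives a cost of $O(Z^2/\sqrt Y)=O(Q^{-8})$. A block has $O(Q^4)$ rounds, so the total is $o(1)$.

*Label slots with $f_{S_i}(x)=\chi_{S_i}(x)$.* The sum of $(g_t/Y)^2$ over a slot is at most $5/3$. By (9), the slot costs at most $5\gamma^2+o(1)$. At the peak, $\chi_{S_i}(x)\mu_t^0=\gamma$ and $\tilde\sigma_t\ge1$, while $\mathbb E\sigma_t^2=O(1)$ by (7). We apply Jensen's inequality to the $\mu_t^0$ part of (8), and Cauchy–Schwarz to the $\mu_t^1$ part. The expected gain is at least $c_1\gamma-o(1)$, for an absolute constant $c_1\in(0,1)$.

*Label slots with $f_{S_i}(x)\ne\chi_{S_i}(x)$.* By (9), the rounds with $g_t<Y/Z$ cost $O(1)$ in total. There are $O(\log Z)$ other rounds. In each of them $\mathbb E\sigma_t^2=O(Z^2)$, so by (7), (10) and (11) each costs $O(\log Z)$. By (7) and (11), the term (8) has absolute mean $O(1)$. The slot therefore loses at most $O(\log^2Z)$.

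**Step 4: conclusion.** Average over $x$ using Lemma 4.1. Each label slot contributes at least

$$c_1\gamma/2-5\gamma^2-O(k^{-4}\log^2Z)-o(1).$$

Take $\gamma=c_1/20$. Since $\log^2Z=O(k\log^3k)$, this is at least a constant $c_2>0$ for $k\ge k_0$. A block then contributes at least $c_2Q^2-O(Q\log^2Q)\ge1$. If $T$ is a whole number of blocks, we obtain $\mathbb EX^*=\Omega(T/Q^4)$.

Run the algorithm with $\bar Y=2Y\log T$, and switch to $p_t=q_t$ if this bound is ever violated. Let $\mathcal G$ be the event that all $|\xi_t|\le\log T$. It has probability at least $1-1/T$, and on it the bound is never violated. Inequality (5) also holds for $X^*$, so $\mathbb E[X^*\mathbf 1_{\mathcal G^c}]\le2$. The regret guarantee now yields

$$\mathbb EX_+\ge\mathbb E[X\mathbf 1_{\mathcal G}]\ge\Omega(T/Q^4)-2-(p\bar Y)^CT^{1-1/C}.$$

For a suitable $T=Q^{O(C^2)}$, the right side exceeds $\log(8T)+2$. The simulation takes time $Q^{O(C^3)}$, and Lemma 4.2 completes the proof. □

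## 6. Conclusion and Discussion

We have shown that stochastic assumptions in heteroscedastic prediction are needed for computational reasons. Two correct moments and a bounded density suffice for efficient prediction with polylogarithmic regret. Dropping the density bound makes the problem LPN-hard, and so does passing to arbitrary sequences, even for stationary ARCH comparators. This gives a complexity-theoretic justification for the partially adversarial model of Anava & Mannor (2016).

Our algorithm settles a question of complexity and is not practical as stated. The optimal exponent remains open, between $(\log\kappa)^{1/3-o(1)}$ and $O(\kappa^2\log\kappa)$. Theorem 5.2 also relies on an unknown autoregressive mean, and we do not know whether it extends to ARCH models with zero mean.
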